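# Learning Weakest Assumptions for Simulation Conformance in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaki, Clarke, Sinha and Thati automate assume-guarantee reasoning for simulation by learning the weakest assumption as a deterministic tree automaton (DTA). Their algorithm $L^T$ uses $O(mn+n^3)$ time, space and membership queries, where $n$ is the number of states of the minimal DTA and $m$ bounds the size of counterexamples. We give an algorithm that, with the same teacher, learns every weakest assumption in $O(mn+n^{8/3})$ time and $O(mn+n^2)$ space, using $O(n^2+n\log m)$ membership queries and at most $n$ candidate queries. On all other regular tree languages it stays within the asymptotic bounds of $L^T$. We also show that $O(n^2\log n+n\log m)$ membership queries suffice whenever branching is associative, commutative and idempotent. For deterministic learners with at most $n+1$ candidate queries, the quadratic term is optimal, and the cubic term is unavoidable if any one of the three laws is dropped.

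## 1 Introduction

Assume-guarantee (AG) reasoning establishes a property of a concurrent system without building the product of its components. For the simulation preorder $\preccurlyeq$, the basic non-circular rule is

$$\frac{M_1\parallel M_A\preccurlyeq M_S\qquad M_2\preccurlyeq M_A}{M_1\parallel M_2\preccurlyeq M_S}$$

The difficulty lies in finding the assumption $M_A$. Cobleigh et al. [5] obtained assumptions for trace containment with Angluin's algorithm $L^*$ [1]. Chaki et al. [4] extended this approach to simulation, where the weakest assumption is a regular tree language. Their main result [4, Theorems 1 and 2] is that their algorithm $L^T$ learns the minimal DTA in $O(mn+n^3)$ time and space.

The cubic term comes from branching. A DTA has $n^2$ cross transitions, which describe how the states of two sibling subtrees combine, and $L^T$ runs up to $n$ experiments on each. In the AG setting every such experiment is a call to a model checker.

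We show that a constant number of queries per cross transition is enough on average. The complement of a weakest assumption is convex in the simulation order, and we call languages with this property *co-convex*. Convexity lets the learner maintain a $0/1$ matrix, at one query per entry, whose entries never need revision. The matrix determines a lattice, and the join of that lattice supplies all the cross transitions. We maintain the join table in subcubic total time, although a single update can change quadratically many of its values.

The resulting algorithm $L^C$ need not be told whether its target is co-convex. A second algorithm handles the larger class of *ACI* languages, for which branching is associative, commutative and idempotent. For a fixed alphabet the bounds are as follows.

| Algorithm | Languages | Membership queries | Time | Space |
|---|---|---|---|---|
| $L^T$ [4] | all | $O(mn+n^3)$ | $O(mn+n^3)$ | $O(mn+n^3)$ |
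| $L^C$, Theorem 2 | co-convex | $O(n^2+n\log m)$ | $O(mn+n^{8/3})$ | $O(mn+n^2)$ |
| $L^C$, Theorem 3 | all | $O(n^3+n\log m)$ | $O(mn+n^3)$ | $O(mn+n^2)$ |
| Theorem 4 | ACI | $O(n^2\log n+n\log m)$ | polynomial | polynomial |

Section 6 gives lower bounds that match the terms $n^2$ and $n^3$ in the query counts of $L^C$.

**Related Work.** Query learning of tree automata goes back to Sakakibara [18]. Drewes and Högberg [7] learn partial automata and so avoid paying for dead transitions. Drewes, Högberg and Maletti [8] replace observation tables by trees. These learners locate each live transition by separate experiments, so their worst-case bounds remain at least cubic when $\Theta(n^2)$ transitions are live. Algebraic laws are exploited by van Heerdt et al. [12] for pomset languages, and by Kopystiański and Otop [14], who infer answers from rewrite rules and measure the savings experimentally. We know of no earlier subcubic bound for weakest assumptions or for ACI languages.

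We use several standard techniques. Discrimination trees are due to Kearns and Vazirani [13], and binary search in counterexamples to Rivest and Schapire [17]. Greedy maximization by membership queries is familiar from learning monotone formulas [2]. Our lattice is a concept lattice [10], and the description of its new elements after an update is the one used in incremental concept formation [11]. The $O(n^{3/2})$ bound on covering pairs is classical; see Munro et al. [16], who give static data structures for lattices. Interleaving searches in order to pay for the smaller part of a split follows Even and Shiloach [9]. Our lower bounds use an adversary in the style of those for word automata [3, 15].

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $k\ge1$ letters.

**Definition 1 (Tree, Context).** *Trees are the terms $T:=\lambda\mid\Sigma\bullet T\mid T+T$. The size of a tree is its number of nodes as a term. A context $c$ is a tree with one leaf replaced by a hole $\Box$, and $c[t]$ is obtained by filling the hole with $t$.*

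**Definition 2 (Simulation).** *Regard trees as states of a labeled transition system (LTS): $\lambda$ has no transitions, $\alpha\bullet t$ has one $\alpha$-transition to $t$, and $t+t'$ has the transitions of both summands. Simulation is the largest relation $\preccurlyeq$ such that $p\preccurlyeq q$ and $p\xrightarrow{\alpha}p'$ imply $q\xrightarrow{\alpha}q'$ for some $q'$ with $p'\preccurlyeq q'$. For a finite LTS $M$, $\mathcal T(M)$ is the set of trees simulated by some initial state of $M$.*

Simulation is a preorder and is preserved by contexts. The tree $\lambda$ is a least element, and $t+t'$ is a least upper bound of $t$ and $t'$.

**Definition 3 (DTA).** *A DTA has a finite state set $S$, an initial state, forward transitions $\delta:S\times\Sigma\to S$, cross transitions $\otimes:S\times S\to S$, and a set of accepting states. Its run $\rho$ maps $\lambda$ to the initial state and satisfies $\rho(\alpha\bullet t)=\delta(\rho(t),\alpha)$ and $\rho(t+t')=\rho(t)\otimes\rho(t')$. It accepts $t$ if $\rho(t)$ is accepting.*

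Throughout, $U$ is the unknown regular language and $n$ is the number of states of its minimal DTA.

**Definition 4 (Separation).** *A context $c$ separates $t$ from $t'$ if exactly one of $c[t]$ and $c[t']$ belongs to $U$. We write $t\equiv t'$ if no context separates them.*

The relation $\equiv$ is a congruence with exactly $n$ classes [6].

**Definition 5 (Co-convex).** *$U$ is co-convex if $t_1\preccurlyeq t_2\preccurlyeq t_3$ and $t_1,t_3\notin U$ imply $t_2\notin U$.*

If $U$ is co-convex and $t\preccurlyeq t'\preccurlyeq t$, then $t\equiv t'$. To see this, apply the definition to $c[t]\preccurlyeq c[t']\preccurlyeq c[t]$ and to the symmetric chain. In particular, order, bracketing, repetition and summands $\lambda$ do not affect the class of a sum. We write $\langle A\rangle$ for a sum of the trees in a finite set $A$, with $\langle\emptyset\rangle=\lambda$.

The teacher answers *membership queries*, which ask whether $t\in U$, and *candidate queries*, which ask whether a DTA accepts $U$. A wrong candidate is answered by a tree on which it errs. Let $m\ge2$ bound the sizes of these counterexamples. The learner knows neither $m$ nor $n$.

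As in [4], a query costs one step regardless of its size, and terms share their subterms. Thus $c[t]$ is given by a pair of pointers. A candidate is passed by a pointer to its tables, from which any transition can be read in constant time.

## 3 Learning Minimal DTA

We first describe two components that work for every regular language, and then the construction of the cross transitions.

**Discrimination Tree:** The learner keeps a set $\mathcal S$ of trees, called *states*, initially $\{\lambda\}$. They label the leaves of a binary tree whose inner nodes carry contexts. To *sift* $t$, start at the root and, at a node with context $c$, branch according to whether $c[t]\in U$. The state reached is $\mathit{sift}(t)$.

Every state sifts to itself. Two states are therefore separated by the context at their lowest common ancestor, and so $|\mathcal S|\le n$.

Given a context that separates $t$ from $s=\mathit{sift}(t)$, we can *admit* $t$ as a state. The leaf $s$ is replaced by a node with that context and with leaves $s$ and $t$.

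Every candidate has state set $\mathcal S$, initial state $\lambda$, accepting states $\mathcal S\cap U$, and forward transitions $\delta(s,\alpha)=\mathit{sift}(\alpha\bullet s)$. Each leaf stores the trees $\alpha\bullet s$ that sift to it, and these move down by one query when the leaf is split. The depth is less than $n$, so all forward transitions together cost $O(kn^2)$ queries and time.

**Extracting a Fault From a Counterexample:** A *fault* is a triple $(t,s,c)$ such that $c$ separates $t$ from $s$ and, for some states $s_1,s_2$, either

- $t=\alpha\bullet s_1$ and $s=\delta(s_1,\alpha)$ (a *forward fault*), or
- $t=s_1+s_2$ and $s=s_1\otimes s_2$ (a *cross fault*).

**Lemma 1.** *For any choice of $\otimes$, a counterexample yields a fault with $O(\log m)$ membership queries in $O(m)$ time and space.*

*Proof.* Run the candidate on the counterexample $t_0$, and list the nodes of $t_0$ in postorder as $v_1,\dots,v_\ell$. Obtain $t_i$ from $t_{i-1}$ by replacing the subtree at $v_i$ with the state that the run assigns to $v_i$. Then $t_\ell\in U$ exactly when the candidate accepts $t_0$. Hence $t_0$ and $t_\ell$ differ in membership.

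Binary search finds an $i$ for which $t_{i-1}$ and $t_i$ differ in membership. The node $v_i$ is not a leaf, since replacing a leaf changes nothing. Its children have already been replaced by states. Thus $t_{i-1}=c[t]$ and $t_i=c[s]$ for a fault $(t,s,c)$.

Each replacement is one reversible pointer change. Moving from $t_i$ to $t_j$ takes $O(|i-j|)$ time, and these distances sum to $O(m)$ over the search. $\square$

**Generators and Columns:** From here through Theorem 2, assume that $U$ is co-convex. The learner keeps a growing list $G$ of trees, called *generators*, and a growing list of subsets of $G$, called *columns*. Entries of either list are identified by position, so repetitions are harmless. Each column $Y$ stores the tree $\langle Y\rangle$.

**Definition 6 (Certified).** *A column $Y$ is certified if, for every $g\in G\setminus Y$, the learner holds a context separating $\langle Y\rangle$ from $\langle Y\rangle+g$.*

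All columns will be created by the next lemma.

**Lemma 2.** *Let $A,B\subseteq G$, and let $c$ separate $\langle A\rangle$ from $\langle B\rangle$. With $O(|G|)$ queries and time one can create at most two certified columns, one of which contains exactly one of the sets $A,B$. Whenever a generator is later added, each of these columns can be kept certified with at most one query, without changing which old generators it contains.*

*Proof.* For $V\subseteq G$, let $f(V)=1$ if $c[\langle V\rangle]\notin U$, and $f(V)=0$ otherwise. Co-convexity gives

$$V\subseteq V'\subseteq V''\ \text{ and }\ f(V)=f(V'')=1\quad\Longrightarrow\quad f(V')=1.\tag{1}$$

Let $W=A\cup B$. Since $f(A)\ne f(B)$, we may assume by symmetry that $f(A)\ne f(W)$.

The *outer* column $Y$ starts as whichever of $A,W$ has value $1$. Every other generator $g$, present or future, is offered to it once, and is added if $f(Y\cup\{g\})=1$. Thus $f(Y)=1$ at all times. Suppose $g$ was refused when the column was $Y_0$. Then $f(Y_0)=1$ and $f(Y_0\cup\{g\})=0$, so (1) gives $f(Y\cup\{g\})=0$ at every later time. Hence $c$ certifies $Y$.

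*Case 1: $f(A)=1$.* Here $A\subseteq Y$. If also $B\subseteq Y$, then $A\subseteq W\subseteq Y$ and (1) gives $f(W)=1$, a contradiction. So $Y$ suffices.

*Case 2: $f(A)=0$.* Here $W\subseteq Y$. We also create an *inner* column $X$, starting from $A$. Every member $g$ of $Y\setminus A$, present or future, is offered to it once, and is added if $f(X\cup\{g\})=0$. Thus $X\subseteq Y$ and $f(X)=0$ at all times.

If $g\in Y$ was refused when the column was $X_0$, then $f(X_0\cup\{g\})=f(Y)=1$. By (1), $f(X\cup\{g\})=1$, so $c$ separates $\langle X\rangle$ from $\langle X\rangle+g$. If $g\notin Y$, the context $c[\langle Y\rangle+\Box]$ does so. Hence $X$ is certified. Finally, $B\not\subseteq X$, since otherwise $W\subseteq X\subseteq Y$ would give $f(X)=1$. $\square$

For $A\subseteq G$, let $Row(A)$ be the set of columns that contain $A$.

**Lemma 3.** *If $Row(A)\ne Row(B)$, then a context separating $\langle A\rangle$ from $\langle B\rangle$ can be found with $O(1)$ queries. In particular, there are at most $n$ different rows.*

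*Proof.* By symmetry, some column $Y$ contains $A$ and misses some $g\in B$. Let $d$ separate $\langle Y\rangle$ from $\langle Y\rangle+g$. The contexts $d[\langle Y\rangle+\Box]$ and $d[\langle Y\rangle+g+\Box]$ give different answers on $\langle A\rangle$, because $A\subseteq Y$. They give the same answer on $\langle B\rangle$, because $g\in B$. So one of them separates the two trees. $\square$

**The Lattice of Rows:** The *extent* of a row is the intersection of its columns, the empty intersection being $G$. We recall the basic facts about concept lattices [10, Chapter 1]. Rows correspond bijectively to extents, and the extents are exactly the intersections of columns. Ordered by inclusion of extents, they form a lattice $\mathcal H$ in which meet intersects extents and join intersects rows. In particular,

$$Row(A\cup B)=Row(A)\vee Row(B).$$

Exchanging the roles of generators and columns exchanges rows with extents and reverses the order.

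An *update* adds one column or one generator, together with its incidences. The next lemma is purely combinatorial and uses no queries.

**Lemma 4.** *Start with no generators or columns, and perform $O(N)$ updates that result in a lattice with at most $N$ elements. The lattice, its covering relation, and tables giving joins and meets in constant time can be maintained online in $O(N^{8/3})$ total time and $O(N^2)$ space.*

*Proof.* Two distinct elements have at most one common upper cover, since it must be their join. Consider any set of $r$ elements, and let $d_v$ count the lower covers of $v$ in this set. Then $\sum_v\binom{d_v}{2}\le\binom r2$. By Cauchy–Schwarz,

$$\text{any } r \text{ elements span } O(r^{3/2}) \text{ covering pairs.}\tag{2}$$

For each element we store its row and extent as bit vectors, and lists of its upper and lower covers. Each generator $g$ points to $Row(\{g\})$, and each column points to the element having that column as its extent. In each of the two tables, the cells with a given value form a *block*, kept as a doubly linked list. A cell points to its block, and the block records the value. Arrays grow by doubling.

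This description is self-dual, so it suffices to treat the addition of a column $Y$. We identify elements with their extents.

*Finding the new elements.* For an old extent $X$, let $\kappa(X)$ be the least old extent containing $X\cap Y$. Now $X$ is the union of its lower covers and of the generators that point to $X$. If one of these generators lies in $Y$, then $\kappa(X)=X$. Otherwise $\kappa(X)$ is the join of the $\kappa(X')$ over the lower covers $X'$ of $X$. The same decomposition decides whether $X\subseteq Y$. By (2), one bottom-up pass computes all this in $O(N^{3/2})$ time.

The new extents are exactly the sets $h=Z\cap Y$ with $\kappa(Z)=Z$ and $Z\not\subseteq Y$. Indeed, a new set $X\cap Y$ has this form with $Z=\kappa(X)$. Conversely, for such a set $h$, the least old extent containing it is $Z\ne h$. So $h$ is new and determines $Z$.

Insert these sets one at a time, taking the $Z$ in bottom-up order. The intersection of $h$ with a present element is old, or is $h$, or is a new extent belonging to a smaller $Z$. So the family stays closed under intersection. Every present element containing $h$ contains $Z$. For old elements this holds by the definition of $\kappa$, and a new extent properly containing $h$ belongs to a larger $Z$ and has not yet been inserted.

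*Inserting $h$.* We can test $x\subseteq h$ in constant time, since it means $x\subseteq Z$ and $x\subseteq Y$. The row of $h$ is that of $Z$ together with $Y$. Generators in $h$ that pointed to $Z$ now point to $h$.

The only upper cover of $h$ is $Z$, and its lower covers are the maximal elements properly inside it. The only covering pairs lost are the pairs $(x,Z)$ with $x\subseteq h$.

Old meets do not change. The meet $x\wedge h$ is immediate if $x$ and $h$ are comparable. Otherwise $x\cap h$ lies inside a lower cover of $x$, so it is the largest of the $x'\wedge h$ over the lower covers $x'$ of $x$. All these changes take $O(N^{3/2})$ time. After the last insertion, $Y$ is made to point to the largest element inside $Y$.

In the join table, provisionally give the cells $(x,h)$ and $(h,x)$ the value $x\vee Z$, and give $(h,h)$ the value $Z$. A join can become $h$ only if both arguments lie in $h$ and the previous value contains $h$. That value then both contains $Z$ and is contained in $Z$. Hence the cells that must change are exactly those with value $Z$ and both arguments inside $h$, and their new value is $h$.

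This rule already evaluates any new join in constant time. It remains to split the block of $Z$ into $P_h$ and $P_Z$, where $P_w=\{(x,y)\mid x\vee y=w\}$ in the new lattice.

*Listing a block.* We claim that $P_w$ can be listed in $O(N+p^{3/2})$ time, where $p=|P_w|$. Let $w$ have $d$ lower covers. Any two of them have join $w$, so $d(d-1)\le p$.

For each $x\le w$, the set $R_x=\{y\mid x\vee y=w\}$ contains $w$ and is upward closed among the elements below $w$. We list it by searching downward from $w$ along covering pairs, expanding only members of $R_x$. By (2), this examines $O(|R_x|^{3/2})$ pairs inside $R_x$.

Next consider the lower covers $y'\notin R_x$ of a given $y\in R_x$. For each of them $x\vee y'<w$, so $x\vee y'$ lies below some lower cover of $w$. Two different such elements $y',y''$ cannot use the same lower cover of $w$, because $x\vee y'\vee y''=x\vee y=w$. So there are at most $d$ of them. The total time is

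$$O\Big(N+pd+\sum_x|R_x|^{3/2}\Big)=O(N+p^{3/2}).$$

*Splitting a block.* Suppose the block has $b$ cells and its smaller part has $q$ cells. Interleave three procedures: listing $P_h$, listing $P_Z$, and scanning the whole block. When the first of them finishes, move one listed part to a fresh block, and record the correct values in both blocks. Apart from an additive $O(N)$, the time is at most a constant times

$$\min(b,q^{3/2})\le b^{1/3}(q^{3/2})^{2/3}=q\,b^{1/3}.$$

Let $\Phi$ be the sum of $|B|^{4/3}$ over the blocks $B$ of both tables. Since $q\le b/2$, the split lowers $\Phi$ by

$$b^{4/3}-q^{4/3}-(b-q)^{4/3}\ \ge\ q\,(b^{1/3}-q^{1/3})\ \ge\ (1-2^{-1/3})\,q\,b^{1/3}.$$

At most $2N^2$ cells are ever created, and each raises $\Phi$ by $O(N^{2/3})$. All splits therefore take $O(N^{8/3})$ time. The remaining work is $O(N^{3/2})$ per update and per insertion, or $O(N^{5/2})$ in total. $\square$

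**Conjecture Construction:** Each state other than $\lambda$ will have the form $s'+g$, for an earlier state $s'$ and a generator $g$. Put $A_\lambda=\emptyset$ and $A_{s'+g}=A_{s'}\cup\{g\}$, so that $s\equiv\langle A_s\rangle$. The *row of $s$* is $Row(A_s)$. The rows of all states can be recomputed with one join each.

Before every candidate query, each element of $\mathcal H$ will be the row of exactly one state. We define $s_1\otimes s_2$ to be the state whose row is the join of the rows of $s_1$ and $s_2$.

**The Learning Algorithm:** Initially there are no generators or columns, and $\mathcal S=\{\lambda\}$. The algorithm $L^C$ repeats the following steps.

1. Submit the candidate. If it is correct, stop. Otherwise extract a fault $(t,s,c)$.
2. For a cross fault with $t=s_1+s_2$, apply Lemma 2 to $A_{s_1}\cup A_{s_2}$, $A_s$ and $c$.
3. For a forward fault, add $t$ as a generator. If $Row(\{t\})$ is the row of a state $s'$, apply Lemma 2 to $\{t\}$ and $A_{s'}$. If $s'=s$, use the context $c$. Otherwise use the context at the lowest common ancestor of $s$ and $s'$, which separates $t$ from $s'$ because $t$ sifts to $s$.
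4. Visit $\mathcal H$ bottom-up. At an element $x$ that has no state, choose a lower cover $x'$, its state $s'$, and a generator $g$ in the extent of $x$ but not of $x'$. Sift $s'+g$ and admit it, using the context supplied by Lemma 3.

Step 4 is well defined. The bottom element is always the row of $\lambda$, so $x'$ exists. The row of $s'+g$ is strictly above $x'$ and at most $x$, so it equals $x$. It therefore differs from the row of the state to which $s'+g$ sifts.

*Example 1.* Let $g_1=\alpha\bullet\lambda$ and $g_2=\beta\bullet\lambda$, and let $U$ consist of the trees that do not simulate $g_1+g_2$. The first candidate accepts everything. The counterexample $g_1+g_2$ gives the fault $(g_1,\lambda,\Box+g_2)$. Step 3 creates the columns $\{g_1\}$ and $\emptyset$, and step 4 admits $\lambda+g_1$.

The second candidate also accepts everything, and the same counterexample now gives a forward fault at $g_2$. Both columns take in $g_2$, so it has the row of $\lambda$. Step 3 then creates the columns $\{g_1,g_2\}$ and $\{g_1\}$. Now all four subsets of $G$ are extents, and the third candidate is the minimal DTA.

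**Correctness and Complexity:**

**Theorem 1.** *If $U$ is co-convex, then $L^C$ outputs the minimal DTA for $U$ after at most $n$ candidate queries.*

*Proof.* Adding a generator preserves all old rows, and adding a column keeps different rows different. Lemma 2 is always applied to two sets with equal rows, and it makes their rows different. If an iteration does not apply Lemma 2, its new generator has a new row. So every counterexample enlarges $\mathcal H$.

After step 4 we have $|\mathcal H|=|\mathcal S|\le n$. Hence there are at most $n-1$ counterexamples. The final candidate accepts $U$ and has at most $n$ states, so it is minimal. $\square$

**Theorem 2.** *If $U$ is co-convex, then $L^C$ makes $O(kn^2+n\log m)$ membership queries and takes $O(mn+kn^2+n^{8/3})$ time and $O(mn+kn+n^2)$ space.*

*Proof.* Forward transitions cost $O(kn^2)$ queries and time, and $O(kn)$ space. By Lemma 1, faults cost $O(n\log m)$ queries and $O(mn)$ time and space.

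There are fewer than $n$ generators and fewer than $2n$ columns. Each generator is offered to each column at most once, so the columns cost $O(n^2)$ queries, time and space.

An admission requires one sift, a constant number of bit vector scans, and $O(1)$ further queries. Its context adds $O(1)$ nodes to the stored terms. All admissions thus cost $O(n^2)$. By (2), the traversals in step 4 take $O(n^{5/2})$ time in total. Finally, Lemma 4 maintains $\mathcal H$ in $O(n^{8/3})$ time and $O(n^2)$ space. $\square$

We complete $L^C$ with a rule for targets that are not co-convex. Before using a context in Lemma 2 or in an admission, it checks by two queries that the context separates the trees concerned. It also checks that each iteration enlarges $\mathcal H$. At the first failure it discards the generators and columns, and keeps the discrimination tree. From then on it uses $s_1\otimes s_2=\mathit{sift}(s_1+s_2)$, and it handles every fault $(t,s,c)$ by admitting $t$. On a co-convex target no check fails.

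**Theorem 3.** *For every regular $U$, $L^C$ outputs the minimal DTA with at most $n+1$ candidate queries and $O(kn^2+n^3+n\log m)$ membership queries, in $O(mn+kn^2+n^3)$ time and $O(mn+kn+n^2)$ space.*

*Proof.* Admissions are checked, so $|\mathcal S|\le n$ always holds. Every counterexample, except possibly the one that causes the failure, adds a state. This gives termination, minimality and the number of candidates.

Until the failure, each iteration starts with $|\mathcal H|=|\mathcal S|$. It makes at most three updates, each of which at most doubles $|\mathcal H|$. So $|\mathcal H|\le8n$, and the counts in Theorem 2 apply to this phase. Afterwards, at most $n^2$ additional trees each descend fewer than $n$ levels of the discrimination tree. This costs $O(n^3)$ queries and time, and $O(n^2)$ space. $\square$

## 4 Automating Assume-Guarantee for Simulation

Let $M_1,M_2,M_S$ be finite LTSs over $\Sigma$. The weakest assumption is

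$$\mathcal T_{max}=\overline{\mathcal T(M_1)\setminus\mathcal T(M_S)}.$$

It is regular, and $M_1\parallel M_2\preccurlyeq M_S$ holds exactly when $\mathcal T(M_2)\subseteq\mathcal T_{max}$ [4, Section 4].

**Lemma 5.** *$\mathcal T_{max}$ is co-convex.*

*Proof.* Let $t_1\preccurlyeq t_2\preccurlyeq t_3$ with $t_1,t_3\in\mathcal T(M_1)\setminus\mathcal T(M_S)$. Every language $\mathcal T(M)$ is downward closed. So $t_3\in\mathcal T(M_1)$ gives $t_2\in\mathcal T(M_1)$, and $t_1\notin\mathcal T(M_S)$ gives $t_2\notin\mathcal T(M_S)$. $\square$

We use the teacher of [4]. It answers membership queries by testing the tree against $M_1$ and $M_S$. Given a candidate with language $L$, it returns a tree in $L\setminus\mathcal T_{max}$ if there is one. Otherwise, if $\mathcal T(M_2)\subseteq L$, conformance is proved. In the remaining case it takes $t\in\mathcal T(M_2)\setminus L$. This tree is returned as a counterexample if $t\in\mathcal T_{max}$, and it refutes conformance if not. Verification may thus finish before $\mathcal T_{max}$ has been learned.

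**Corollary 1.** *With this teacher, $L^C$ decides whether $M_1\parallel M_2\preccurlyeq M_S$. If the last candidate has $h$ states, then $h\le n$, and the learner has used at most $h$ candidate queries, $O(kh^2+h\log m)$ membership queries, $O(mh+kh^2+h^{8/3})$ time and $O(mh+kh+h^2)$ space.*

*Proof.* By Lemma 5, Theorems 1 and 2 apply, and the teacher reaches a verdict at the latest on a correct candidate. The cost estimates use $n$ only as an upper bound on $|\mathcal S|$, so they hold with $h$ in its place. $\square$

## 5 Learning Without Convexity

**Definition 7 (ACI).** *$U$ is ACI if $(t+u)+v\equiv t+(u+v)$, $t+u\equiv u+t$ and $t+t\equiv t$ for all trees $t,u,v$.*

This class contains every regular language invariant under bisimulation, and hence every Boolean combination of languages $\mathcal T(M)$. Without (1), a refusal in Lemma 2 need not remain valid. We therefore maintain a tentative order on the states and repair it as needed.

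**Witnesses:** Let $U$ be ACI. Write $a\le b$ if $b+a\equiv b$. This is a partial order on classes, with join $+$. A *witness* for $a\not\le b$ is a context separating $b$ from $b+a$. Each of the following rules takes $O(1)$ queries.

**(W1)** *A witness for $a\not\le b$ and any tree $u$ yield a witness for $a\not\le u$ or for $u\not\le b$.* The given context $c$ separates two consecutive terms of the sequence $b,\ b+u,\ b+u+a,\ b+a$. In the three cases, respectively, $c$ witnesses $u\not\le b$, $c[b+\Box]$ witnesses $a\not\le u$, or $c[\Box+a]$ witnesses $u\not\le b$.

**(W2)** *A context separating $a$ from $b$ witnesses $a\not\le b$ or $b\not\le a$, and either kind of witness yields a separating context.* For the first part, compare both trees with $a+b$. For the second, a witness $c$ for $a\not\le b$ gives the context $c[b+\Box]$.

**The Tentative Order:** We keep the states in a list, together with a reflexive relation $\sqsubseteq$. There are two invariants: if $x\sqsubseteq y$, then $x$ is not after $y$ in the list; and if $x\not\sqsubseteq y$, then we hold a witness for $x\not\le y$.

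A newly admitted state $u$ is placed with $O(n)$ queries, as follows. Initially all old states are undecided. Let $a$ and $b$ be the first and last undecided states. If $a\ne b$, apply (W1) to $b\not\le a$ and $u$. If $a=b$, apply (W2) to $a$ and $u$. Either way we obtain $u\not\le a$, and put $a$ before $u$, or $b\not\le u$, and put $b$ after $u$. When all states are decided, set $x\sqsubseteq u$ for all earlier $x$ and $u\sqsubseteq y$ for all later $y$.

Let $D(x)=\{y\mid y\sqsubseteq x\}$ and $\hat x=\langle D(x)\rangle$. The *parent* $p(x)$, if it exists, is the first state $y$ after $x$ with $x\sqsubseteq y$. We call $\sqsubseteq$ *stable* if every $x$ with a parent satisfies two conditions:

- (a) $D(x)\subseteq D(p(x))$.
- (b) The context at the lowest common ancestor of $x$ and $p(x)$ in the discrimination tree does not separate $x$ from $\hat x$.

**Lemma 6.** *Stability can be restored after every admission with $O(n^2\log n)$ queries in total.*

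*Proof.* If (a) fails, there is a $y$ with $y\sqsubseteq x\sqsubseteq p(x)$ and $y\not\sqsubseteq p(x)$. Rule (W1) supplies a witness against one of the first two pairs, and we delete that pair.

If (b) fails for a context $c$, write $\hat x\equiv x+y_1+\dots+y_r$ with $y_i\in D(x)$. Binary search finds an $i$ such that $c$ separates $x+y_1+\dots+y_{i-1}$ from $x+y_1+\dots+y_i$. Then $c[\Box+y_1+\dots+y_{i-1}]$ witnesses $y_i\not\le x$, and we delete the pair $(y_i,x)$.

Deleted pairs never return. So there are at most $n^2$ deletions, each costing $O(\log n)$ queries. Testing (a) needs no queries. Condition (b) must be retested only when $D(x)$ or $p(x)$ changes. This happens for at most two states per deletion and at most $n$ states per admission. $\square$

Define $x\otimes y$ to be the first state $z$ with $x\sqsubseteq z$ and $y\sqsubseteq z$, or $\lambda$ if there is none.

**Lemma 7.** *If $\sqsubseteq$ is stable, a cross fault allows a new state to be admitted with $O(n)$ queries.*

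*Proof.* Say that a tree is *apart* from a state if we can produce, on demand and with $O(1)$ queries, a context that separates them. It suffices to find a tree apart from all states, since we can then sift it and admit it.

We first claim that a witness for $\hat a\not\le a$ makes $\hat a$ apart from all states up to and including $p(a)$, and from all states if $a$ has no parent. For $a$ itself use (W2), and for $p(a)$ use (b). Every other such state $w$ has $a\not\sqsubseteq w$. Since $a\le\hat a$, rule (W1) must then give $\hat a\not\le w$, and (W2) applies.

Let the fault be $(x+y,z,c)$. If $x\not\sqsubseteq w$ or $y\not\sqsubseteq w$, the same reasoning makes $x+y$ apart from $w$. So we are done if $x$ and $y$ have no common $\sqsubseteq$-upper bound. Otherwise $u=x+y$ is apart from every state before $z$, and also from $z$, by $c$. Moreover $u\le\hat z$.

Scan the states $w$ after $z$ in order. Let $a$ be the last member of the chain $z,p(z),p(p(z)),\dots$ strictly before $w$. We maintain that $u\le\hat a$ and that $u$ is apart from all states before $w$. Apply (W1) to $w\not\le a$ and $u$.

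- If it gives $w\not\le u$, then $u$ is apart from $w$, and we keep $u$.
- If it gives $u\not\le a$, apply (W1) again with $\hat a$. Since $u\le\hat a$, this gives $\hat a\not\le a$. Replace $u$ by $\hat a$. As $w$ is not after $p(a)$, the claim makes the new $u$ apart from all states up to and including $w$.

When $a$ advances to $p(a)$, condition (a) preserves $u\le\hat a$. Each step costs $O(1)$ queries, and at the end $u$ is apart from all states. $\square$

**Theorem 4.** *The minimal DTA of a regular ACI language can be learned in polynomial time with at most $n$ candidate queries and $O(kn^2+n^2\log n+n\log m)$ membership queries.*

*Proof.* Make $\sqsubseteq$ stable, submit the candidate, and extract a fault by Lemma 1. For a forward fault $(t,s,c)$, admit $t$. For a cross fault, use Lemma 7. Place the new state in the list and repeat.

Every counterexample adds a state, so the process ends with the minimal DTA after at most $n$ candidates. The query bound is the sum of $O(kn^2)$ for forward transitions, $O(n^2)$ for placements, and the costs in Lemmas 1, 6 and 7. Every step takes polynomial time. $\square$

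## 6 Lower Bounds

Let $I$ be a finite set and $r\ge2$. Call a family of languages $U_\pi$, indexed by all maps $\pi:I\to\mathbb Z_r$, *conjunctive* if two conditions hold:

- For each tree $t$, the statement $t\in U_\pi$ is either always false or equivalent to a possibly empty conjunction of equations $\pi(i)=j$.
- For all $i,j$ there is a *test tree* that belongs to $U_\pi$ exactly when $\pi(i)=j$.

**Lemma 8.** *Every deterministic learner for a conjunctive family has a run with $Q$ membership queries and $E$ candidate queries such that $Q+(r-1)E\ge|I|(r-1)$.*

*Proof.* The teacher keeps nonempty sets $V_i$, initially $\mathbb Z_r$, such that its answers are correct for all $\pi\in\prod_iV_i$.

If the answer to a membership query is not yet determined, its conjunction contains an equation $\pi(i)=j$ with $j\in V_i$ and $|V_i|\ge2$. The teacher deletes $j$ from $V_i$ and answers no.

On a candidate query, as long as some $|V_i|\ge2$, the teacher picks $j\in V_i$ and returns the test tree for $\pi(i)=j$. It deletes $j$ from $V_i$ if the candidate accepts this tree, and sets $V_i=\{j\}$ otherwise.

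The learner cannot finish until $\sum_i(|V_i|-1)=0$. A membership query lowers this sum by at most $1$, and a candidate query by at most $r-1$. $\square$

**Theorem 5.** *Consider deterministic learners for targets with at most $n$ states.*

1. *For $k\ge5$, learning weakest assumptions with at most $n+1$ candidate queries requires $\Omega(kn^2)$ membership queries.*
2. *For $k=2$ and any two of the three laws in Definition 7, learning the languages that satisfy those two laws with $o(n^2)$ candidate queries requires $\Omega(n^3)$ membership queries.*

*Proof.* All indices range over $\mathbb Z_r$, and we omit the symbol $\bullet$.

*Part 1.* Fix two letters $\alpha,\gamma$, let $\beta$ range over the other letters, and let $I$ consist of the pairs $(\beta,i)$. The LTS $M_\pi$ has states $a_j,b_j,z$, initial state $a_0$, and transitions

$$a_{j+1}\xrightarrow{\alpha}a_j,\qquad b_{j+1}\xrightarrow{\alpha}b_j,\qquad z\xrightarrow{\alpha}z,\qquad b_0\xrightarrow{\gamma}z,\qquad a_{\pi(\beta,i)}\xrightarrow{\beta}b_i.$$

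In addition, every state has a $\beta$-transition to $z$ for every $\beta$. The language $U_\pi=\mathcal T(M_\pi)$ is the weakest assumption when $M_S=M_\pi$ and $M_1$ is a single state with a loop for each letter.

Let $\sigma(t)$ be the set of states that simulate $t$. Sums intersect these sets, and prefixing by a letter takes predecessors. By induction, $\sigma(t)$ is the full set, the empty set, some $\{a_j\}$, or some $\{b_j\}$. So $2r+2$ DTA states suffice.

Whether $z$ or $b_i$ lies in $\sigma(t)$ does not depend on $\pi$. The statement $a_j\in\sigma(\beta t)$ is true if $z\in\sigma(t)$, is the equation $\pi(\beta,i)=j$ if $\sigma(t)=\{b_i\}$, and is false otherwise. Prefixing by $\alpha$ shifts the index, prefixing by $\gamma$ makes the statement false, and sums take conjunctions. The test trees are $\alpha^{r-j}\beta\alpha^i\gamma\lambda$. So the family is conjunctive.

Take $r=\lfloor(n-2)/2\rfloor$, so that $E\le2r+4$. Lemma 8 gives $Q\ge(r-1)((k-4)r-4)=\Omega(kn^2)$.

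*Part 2.* Let $I=\mathbb Z_r^2$. Take a DTA with states $o,\bot,x_i,y_j,z_l$, where $o$ is initial and only $z_0$ accepts. Set $\delta(o,\alpha)=x_0$ and $\delta(o,\beta)=y_0$. The letter $\alpha$ increments the index of an indexed state, and all other forward transitions lead to $\bot$.

Let $o$ be neutral for $\otimes$, and put $x_i\otimes y_j=z_{\pi(i,j)}$. The remaining products of states other than $o$ depend on the two chosen laws.

- *Associative and commutative.* Put $y_j\otimes x_i=x_i\otimes y_j$, and let all other products be $\bot$. Every product of three states other than $o$ is then $\bot$.
- *Commutative and idempotent.* Use the same table, except that $u\otimes u=u$.
- *Associative and idempotent.* Put $u\otimes v=v$ if $v$ is not a $y$-state, and $u\otimes y_j=u$ if $u$ is not an $x$-state. The identity $(u\otimes v)\otimes w=u\otimes(v\otimes w)$ is immediate unless both $v$ and $w$ are $y$-states. In that case both sides equal $u\otimes v$, which is not an $x$-state.

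In each case, induction on trees shows two facts. Whether a run ends in a given state among $o,x_i,y_j$ is independent of $\pi$. The statement that it ends in $z_l$ is always false or is a conjunction of equations. The test tree for $\pi(i,j)=l$ is $\alpha^{r-l}(\alpha^{i+1}\lambda+\alpha^j\beta\lambda)$. With $r=\lfloor(n-2)/3\rfloor$, Lemma 8 gives $Q\ge(r-1)(r^2-E)=\Omega(n^3)$. $\square$

The first family also shows that the cubic cost of $L^T$ is attained on weakest assumptions. If every $\pi(\beta,\cdot)$ is a permutation, each word labels at most one path from $a_0$ that avoids $z$. A context then separates at most one of the $2r$ singletons from the empty set. The final observation table of $L^T$ therefore has at least $2r$ experiments and $\Omega(r^2)$ rows.

## 7 Conclusion

Over a fixed alphabet, weakest assumptions for simulation can be learned with $O(n^2+n\log m)$ membership queries, in $O(mn+n^{8/3})$ time and $O(mn+n^2)$ space. This improves each of the $O(mn+n^3)$ bounds of $L^T$ and requires no change to the teacher. For arbitrary regular tree languages we do not lower the cubic term in the running time, and Theorem 5 shows that no deterministic learner with $o(n^2)$ candidate queries can.

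It remains open whether the term $n^{8/3}$ can be reduced to $n^2$, and whether the factor $\log n$ in Theorem 4 is necessary. We have not implemented the algorithms, so their effect on practical verification problems is still to be measured.
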